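# The Capacity of Policy-Aware Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-aware model learning asks a model to reproduce the policy gradients of an environment rather than its dynamics, in the hope that a small model will then suffice. We determine how small such a model can be if it must remain accurate on an entire policy class. Suppose that, from every state and for every number of steps, the state distributions of all policies in the class are dominated by $C$ times one distribution. For horizon $H$, we prove that the worst-case capacity is $C^{\log_2 H}$ bits, up to polynomial factors and regardless of the number of states. In particular, polynomial capacity is not enough. The lower bound holds for every representation and every training loss. The upper bound is attained by a finite model with deterministic transitions. We also prove exponential and superpolynomial lower bounds under two standard concentrability conditions, and determine how often a model may have to be refitted as the policy changes.

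## 1 Introduction

A model-based reinforcement learning agent plans in a model that is usually far smaller than its environment. Decision-aware model learning therefore asks the model to be correct only about the quantities that the planner uses. These are Bellman updates in value-aware model learning (Farahmand et al., 2017) and in value equivalence (Grimm et al., 2020). They are policy gradients (PG) in the Policy-Aware Model Learning (PAML) of Abachi, Ghavamzadeh and Farahmand (2020).

The case for PAML rests on capacity: a model that need not predict everything can be small. Abachi et al. support this experimentally. Their convergence analysis takes the PG error of the model as given, however, and their bound on the effect of a policy change is local. This leaves a basic question open. *How large must a model be to give accurate gradients for every policy that the planner might visit?*

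Answers are known at two extremes. Without assumptions, the trajectory trees of Kearns et al. (1999) give models of size exponential in the horizon. Polynomial size is possible when one distribution dominates all one-step transitions. This is the setting of the policy emulators of Krishnamurthy et al. (2025), the closest earlier work. Polynomial size is also possible when fixing the simulator's randomness leaves few reachable states (Ng and Jordan, 2000; Jia et al., 2023). Related work studies model compression through rate-distortion theory (Arumugam and Van Roy, 2022) and finds quasipolynomial rates for the number of episodes in online policy learning (Li et al., 2026).

In both polynomial cases, the agent has limited influence on its future state. We measure this influence by a coverability coefficient $C$. One might expect a model to need about $C$ states per time step, however complicated the rest of the world is.

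Our first contribution shows that this is false. Some environments require $C^{\log_2 H}/H$ bits (Theorem 3). Our second contribution is a matching construction: every environment has an accurate model with $C^{\log_2 H}$ times polynomially many states (Theorem 6). Together they determine the capacity up to polynomial factors, including the base of the logarithm in the exponent.

We then show that two familiar conditions on coverage from the initial distribution also fail to give polynomial capacity (Theorem 8). Finally, we show that the capacity governs how often a model has to be refitted (Proposition 9).

## 2 Background on Policy-Aware Model Learning

An environment $M$ has a countable state space $\mathcal X$, a finite action space $\mathcal A$, a transition kernel $\mathcal P$, a reward $r(x,a)\in[0,1]$, an initial distribution $\rho$, and features $\phi(a|x)\in\mathbb R^d$ with $\|\phi(a|x)\|_2\le1$. Like Abachi et al., we use the exponential family of policies
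$$\pi_\theta(a|x)\propto\exp\big(\phi(a|x)^\top\theta\big),\qquad\theta\in\Theta,$$
where $\Theta$ is contained in the Euclidean ball of radius $R$. We write $\mathcal P^\theta(y|x;m)$ for the $m$-step kernel of $\pi_\theta$. The performance is
$$J_M(\theta)=\mathbb E^{\pi_\theta}\sum_{t=0}^{H-1}r(X_t,A_t).$$

We take $H=2^n$ with $n\ge2$. Other horizons can be padded with an absorbing state. A discounted problem reduces to this setting by including time in the state and truncating at $H=O\big(\frac1{1-\gamma}\log\frac{2}{\varepsilon(1-\gamma)}\big)$.

A *model* $\hat M$ is an object of the same kind, with the same $\mathcal A$ and $d$. It may have its own states, rewards and horizon. Its PAML loss is
$$c_\theta(M,\hat M)=\big\|\nabla J_M(\theta)-\nabla J_{\hat M}(\theta)\big\|_2 .$$
This is the variant of Abachi et al. in which both the state distribution and the critic come from the model. We call $\hat M$ *$\varepsilon$-accurate* if $c_\theta(M,\hat M)\le\varepsilon$ for all $\theta\in\Theta$.

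## 3 Capacity and Coverability

**Definition 1 (Capacity).** For a family $\mathcal E$ of environments, $\mathrm{Cap}_\varepsilon(\mathcal E)$ is the smallest value of $\log_2|\mathcal M|$ over model classes $\mathcal M$ that contain an $\varepsilon$-accurate model of every $M\in\mathcal E$.

The capacity is the number of bits in a model under the best possible representation. Allowing models their own states and horizon has little effect on it. Replacing each model by one environment that it serves gives a $2\varepsilon$-accurate class inside $\mathcal E$.

**Definition 2 (Local Coverability Coefficient).**
$$C(M)=\max_{1\le m\le H}\ \sup_{x\in\mathcal X}\ \sum_{y\in\mathcal X}\ \sup_{\theta\in\Theta}\mathcal P^\theta(y|x;m).$$

Equivalently, $C(M)\le C$ if for each $x$ and $m$ there is a distribution $\nu$ with $\mathcal P^\theta(\cdot|x;m)\le C\nu$ for all $\theta\in\Theta$. This is the coverability of Xie et al. (2023), applied to states and required from every starting state. It holds in each of the following cases.

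- The environment has at most $C$ states.
- $\mathcal P(\cdot|x,a)\le C\mu$ for a fixed distribution $\mu$, which is called pushforward coverability.
- The state is a pair $(s,\xi)$, where $s$ takes at most $C$ values and $\xi$ is an arbitrary Markov chain unaffected by $s$ or the actions. The policy, the reward and the dynamics of $s$ may all depend on $\xi$.

The coefficient puts no limit on the size of a *predictive* model. An uncontrolled permutation of $S$ states has $C(M)=1$, but predicting it to total variation error below $1/2$ at every state takes $\log_2 S!$ bits.

## 4 Theoretical Analysis of Capacity

### 4.1 A Lower Bound

We construct an environment whose gradient looks up one entry of an arbitrary table, with the policy supplying the address. The environment repeatedly splits the table into two random shares, so that any two states on a trajectory reveal little about the address. The use of additive shares to hide an address comes from private information retrieval (Chor et al., 1998).

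Fix $w\ge2$ and let $\mathcal A=[w]=\{1,\dots,w\}$. A *table of level $j$* is a function $g:[w]^j\to\mathbb F_2$, so a table of level $0$ is a bit. Fixing the last argument gives a table $g(\cdot,i)$ of level $j-1$. For $0\le t<H-1$, let $j(t)\in[n]$ be the integer such that $t+1$ is an odd multiple of $2^{j(t)-1}$.

For each table $f$ of level $n$, define $M_f$ as follows, writing $g_n=f$.

- **States.** Apart from one absorbing state, a state is $(t,g_{n-1},\dots,g_0,b)$, where $0\le t<H$, each $g_j$ has level $j$, and $b\in\mathbb F_2$. Initially $t=0$, the tables are independent and uniform, and $b=g_0$.
- **Transitions.** At time $t<H-1$, with $j=j(t)$, action $i$ replaces $g_{j-1}$ by $g_{j-1}+g_j(\cdot,i)$. The tables $g_{j-2},\dots,g_0$ are redrawn independently and uniformly. The new $g_0$ is then added to $b$.
- **Reward.** At time $H-1$, action $1$ earns $b$, and every action leads to the absorbing state. All other rewards are zero.
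- **Features.** Let $d=nw+1$, with basis vectors $e_0$ and $e_{j,i}$. At time $t<H-1$, action $i$ has feature $e_{j(t),i}$. At time $H-1$, action $1$ has feature $e_0$. All other features are zero.

Only the transition kernel depends on $f$.

**Lemma 1.** *For every $f$ and every $\Theta$, we have $C(M_f)\le2w$.*

*Proof.* Fix a state $x$ at time $t$ and a number of steps $m$. The absorbing cases are trivial, so suppose that $t+m\le H-1$. Let $j$ be the largest value of $j(s)$ for $t\le s<t+m$. It occurs at exactly one time $s^*$, because a multiple of $2^j$ lies between any two odd multiples of $2^{j-1}$.

Fix a sequence of $m$ actions. Tables of level at least $j$ do not change. The table $g_{j-1}$ changes only at $s^*$, so its final value belongs to a set of at most $w$ tables determined by $x$ and $f$.

At $s^*$, the tuple $(g_{j-2},\dots,g_0)$ becomes uniform over its $Z$ possible values. Each later step adds to one of these tables a function of the table above it, which is a bijection of the tuple, and then redraws the lower tables. The tuple therefore stays uniform. Finally, $b$ has two possible values.

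Thus the final state lies in a set of at most $2wZ$ states that does not depend on the actions, and each has probability at most $1/Z$. The features depend only on time, so every $\mathcal P^\theta(\cdot|x;m)$ is a mixture of such distributions. ∎

For an address $k\in[w]^n$, let
$$\theta^k=L\sum_{j=1}^ne_{j,k_j}+\ln(w-1)\,e_0,\qquad L=\ln(400Hw).$$

**Lemma 2.** *For all $f$ and $k$,*
$$\Big\|\nabla J_{M_f}(\theta^k)-\tfrac14f(k)\,e_0\Big\|_2\le\tfrac1{100}.$$

*Proof.* Suppose first that the action at every time $t<H-1$ is $k_{j(t)}$. Divide time into consecutive blocks of length $2^j$. The table $g_j$ is constant on each block. We claim that the sum of $g_0$ over the block is $g_j(k_1,\dots,k_j)$.

This is clear for $j=0$. For $j\ge1$, the tables of level $j-1$ on the two halves of the block are $u$ and $u+g_j(\cdot,k_j)$ for some $u$. Apply the induction hypothesis to both halves. The two terms involving $u$ cancel, which proves the claim. Taking $j=n$ shows that the final value of $b$ is $f(k)$.

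Under $\pi_{\theta^k}$, each of these actions differs from $k_{j(t)}$ with probability $p\le we^{-L}=1/(400H)$. Hence $|\mathbb E b-f(k)|\le1/400$. The last action equals $1$ with probability $1/2$, so the derivative in direction $e_0$ is $\mathbb Eb/4$.

For $t<H-1$, the score is $\phi(A_t|X_t)-\mathbb E\phi(A_t|X_t)$. Comparing both terms with $e_{j(t),k_{j(t)}}$ bounds its expected norm by $2\sqrt2\,p$. The return is in $[0,1]$, so the score-function formula bounds the norm of the remaining gradient coordinates by $3Hp\le3/400$. The total error is at most $3/400+1/1600$. ∎

**Theorem 3.** *Let $C=2w\ge4$, and let $\Theta$ be the ball of radius $L\sqrt{n+1}$. Every member of $\mathcal E=\{M_f\}$ has local coverability at most $C$, and*
$$\mathrm{Cap}_{1/10}(\mathcal E)\ \ge\ w^n=\frac{C^{\log_2H}}{H}.$$

*Proof.* Every $\theta^k$ belongs to $\Theta$. If $f(k)\ne f'(k)$, Lemma 2 shows that the gradients of $M_f$ and $M_{f'}$ at $\theta^k$ are at least $0.23$ apart. No model is $1/10$-accurate for both. There are $2^{w^n}$ tables $f$, and Lemma 1 gives the coverability bound. ∎

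With $C=H$, all parameters of the problem are polynomial in $H$, but a model needs $H^{\log_2H-1}$ bits. No choice of loss or architecture avoids this. Real-valued parameters face the same obstruction. Thresholding the $e_0$-derivative at $1/8$, any accurate class must shatter the $w^n$ points $\theta^k$.

### 4.2 A Matching Upper Bound

We now build a model for an arbitrary environment with $C(M)\le C$. The model shows the agent a sequence of stored states and tests its actions. To test whether the policy travels from $x$ to $y$, it tests the two halves of the trip through sampled midpoints. Recursion on midpoints goes back to Savitch (1970), and Corenflos et al. (2022) use a related recursion for particle smoothing.

To match Theorem 3, each level of the recursion must cost a factor of only $O(C)$, with no dependence on $H$ or $\varepsilon$. We achieve this with a random threshold that introduces no bias. By Lemma 11 in the appendix, there are a universal constant $p_0\in(0,1]$ and a random pair $(\kappa,K)\in(0,\infty)\times\{1,2,\dots\}$ such that
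$$\Pr\big(\mathrm{Poisson}(\kappa p)\ge K\big)=p\quad\text{for }0\le p\le p_0,\qquad c_0:=2\,\mathbb E[\kappa K^3]\in[1,\infty).\tag{1}$$

Let $\Theta^+$ consist of the points $\theta+v$ with $\theta\in\Theta$ and $\|v\|_2\le1/(4H)$. By Lemma 10, such a perturbation increases the probability of a path of at most $H$ steps by a factor of at most $e^{1/2}<2$. Define
$$W_1(x,y)=\sum_a\mathcal P(y|x,a),\qquad W_m(x,y)=\frac1{p_0}\sup_{\theta\in\Theta^+}\mathcal P^\theta(y|x;m)\quad(m=2,4,\dots,H).$$
The rows of $W_1$ sum to $|\mathcal A|$. Those of the other $W_m$ sum to at most $\Gamma=\lceil2C/p_0\rceil$.

Fix a reward time $\tau\in\{0,\dots,H-1\}$. For a dyadic block $I=\{s,\dots,s+m-1\}$, let $R_I=r(X_\tau,A_\tau)$ if $\tau\in I$, and $R_I=1$ otherwise. Set
$$Q^\theta_I(x,y)=\mathbb E^{\pi_\theta}\big[R_I\,\mathbb I\{X_{s+m}=y\}\mid X_s=x\big].$$
If $I'$ and $I''$ are the halves of $I$, the Markov property gives the matrix identity $Q^\theta_I=Q^\theta_{I'}Q^\theta_{I''}$. For $\theta\in\Theta^+$, we have $Q_I^\theta\le W_1$ when $m=1$, and $Q^\theta_I\le p_0W_m$ when $m\ge2$.

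Whenever $W_m(x,y)>0$, define a random *test* $T_I(x,y)$ recursively.

- If $m=1$, draw an action $a$ with probability $\mathcal P(y|x,a)/W_1(x,y)$. The test is a *leaf*, which passes if the agent chooses $a$ when shown $x$. If $I=\{\tau\}$, then with probability $1-r(x,a)$ the leaf is disabled and always fails.
- If $m\ge2$, draw $(\kappa,K)$ as in (1). For each $z\in\mathcal X$, independently create a Poisson number of *links*, with mean
$$\kappa\,\frac{W_{m/2}(x,z)\,W_{m/2}(z,y)}{W_m(x,y)}.$$
Each link contains fresh independent tests $T_{I'}(x,z)$ and $T_{I''}(z,y)$, and passes if both do. The test passes if at least $K$ links pass.

The Poisson means have a finite sum, so a test is almost surely finite. The agent draws its actions independently at different leaves. Define the *size* $S(T)$ to be $1$ for a leaf, and $K\sum_{\text{links}}\big(S(T')+S(T'')\big)$ otherwise.

To draw a *root test*, choose $\tau$ uniformly and $x\sim\rho$. Use $T_{\{0,\dots,H-1\}}(x,y)$ with probability $W_H(x,y)/\Gamma$. With the remaining probability, use an empty test that fails. The construction does not depend on the policy being tested.

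**Lemma 4.** *For $\theta\in\Theta^+$, the test $T_I(x,y)$ passes with probability $Q^\theta_I(x,y)/W_m(x,y)$, over both the test and the actions. A root test passes with probability $J_M(\theta)/(H\Gamma)$, and its expected size is at most $c_0^n\Gamma^{n-2}|\mathcal A|^2$.*

*Proof.* The first claim is immediate for leaves. For $m\ge2$, condition on $(\kappa,K)$. By induction and Poisson thinning, the number of passing links is Poisson with mean
$$\kappa\sum_z\frac{Q^\theta_{I'}(x,z)\,Q^\theta_{I''}(z,y)}{W_m(x,y)}=\kappa\,\frac{Q^\theta_I(x,y)}{W_m(x,y)}.$$
The last ratio is at most $p_0$, so (1) proves the claim. Averaging over $\tau$, $x$ and $y$ gives the probability for a root test.

Let $B_m(x,y)=W_m(x,y)\,\mathbb E S(T_I(x,y))$, with value zero where $W_m$ vanishes. Then $B_1=W_1$, and entrywise
$$B_{2m}\le\mathbb E[\kappa K]\,(B_mW_m+W_mB_m).$$
In the maximum row-sum norm, $\|B_2\|\le c_0|\mathcal A|^2$ and $\|B_{2m}\|\le c_0\Gamma\|B_m\|$ for $m\ge2$. The expected size of a root test is at most $\|B_H\|/\Gamma$. ∎

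Large thresholds can make a test very sensitive to $\theta$, so we prune them. For a budget $\Lambda>0$, define $T^\Lambda$ as follows. If $\Lambda<1$, it always fails. Otherwise a leaf is left unchanged, and a test with threshold $K$ has each of its subtests pruned with budget $\Lambda/K$. Pruning can only turn a pass into a failure.

**Lemma 5.** *Let $T=T_I(x,y)$ with $m=2^j$, and let $\theta\in\Theta^+$.*

*(a) Whenever $T^\Lambda$ passes, some set of at most $m\Lambda$ passing leaves suffices to make it pass.*

*(b) The probability that $T$ passes and $T^\Lambda$ fails is at most $c_0^j\Lambda^{-3}Q_I^\theta(x,y)/W_m(x,y)$.*

*Proof.* Both claims are immediate if $\Lambda<1$ or $j=0$. In the remaining case we use induction on $j$.

For (a), choose $K$ passing links. Their subtests need at most $2K\cdot(m/2)(\Lambda/K)=m\Lambda$ leaves.

For (b), some link must pass before pruning and fail after it. The two tests of a link are independent. For a link at $z$, this event therefore has probability at most
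$$2c_0^{j-1}\Big(\frac K\Lambda\Big)^3\,\frac{Q^\theta_{I'}(x,z)\,Q^\theta_{I''}(z,y)}{W_{m/2}(x,z)\,W_{m/2}(z,y)}.$$
Multiply by the mean number of links at $z$, sum over $z$, and average over $(\kappa,K)$. ∎

**Theorem 6.** *There is a universal constant $c$ with the following property. If $C(M)\le C$ and $0<\varepsilon\le1$, then $M$ has an $\varepsilon$-accurate model $\hat M$ with deterministic transitions, rewards in $\{0,1\}$, and at most*
$$C^{\log_2H}\,|\mathcal A|^2\,d\,(H/\varepsilon)^{c}\,\ln\big(C(R+2)\big)$$
*states. It also satisfies $|J_{\hat M}-J_M|\le\varepsilon$ on $\Theta$. The model can be chosen from a class $\mathcal M$ that depends only on $(C,H,|\mathcal A|,d,R,\varepsilon)$ and satisfies*
$$\log_2|\mathcal M|\le C^{\log_2H}\operatorname{poly}\big(|\mathcal A|,d,H,1/\varepsilon,\log C,\log(R+2)\big).$$

*Proof.* Write $J=J_M$ and set
$$\Lambda=\frac{256\,c_0^nH^4}{\varepsilon^2},\qquad D=H\Lambda,\qquad\beta=32H^3\Lambda^2,\qquad\delta=\frac{\varepsilon^2}{2\beta}.$$
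Since $c_0^n=H^{\log_2c_0}$, each of $\Lambda$, $D$, $\beta$ and $1/\delta$ is at most $(H/\varepsilon)^{O(1)}$.

*The model.* Evaluate a pruned test depth first. Run the second test of a link only if the first has passed, and stop a test as soon as $K$ links have passed. The evaluation needs to remember only the current leaf and, for each ancestor, a count in $\{0,\dots,K-1\}$. There are at most $S(T)$ such configurations.

Make each configuration a model state, with the features of the state stored at its leaf. The agent's action determines the next configuration. If the root test fails, move to an absorbing state. If it passes, first walk through $H\Gamma$ states with reward $1$. All other rewards are zero, and these extra states have zero features. No non-absorbing state is visited twice, so the number of states can serve as the model's horizon.

Draw $N$ independent root tests, prune them with budget $\Lambda$, and start the model in one of them chosen uniformly. If $F_i(\theta)$ is the probability that $\pi_\theta$ passes the $i$th test, the performance in the model is
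$$\hat J(\theta)=\frac{H\Gamma}N\sum_{i=1}^NF_i(\theta).$$
Passing is a monotone function of the leaves. Lemmas 5(a) and 12 therefore give
$$\|\nabla\hat J\|_2\le2DH\Gamma,\qquad\|\nabla^2\hat J\|_2\le13D^2\hat J.\tag{2}$$

*Accuracy of the performance.* By Lemmas 4 and 5(b), for $\theta\in\Theta^+$,
$$0\le J(\theta)-\mathbb E\hat J(\theta)\le Hc_0^n\Lambda^{-3}=\delta/4.$$
Let $\eta=\delta/(16DH\Gamma)$. Choose an $\eta$-net of $\Theta^+$, contained in $\Theta^+$, with at most $N_0=(1+2(R+1)/\eta)^d$ points. Take
$$N=\big\lceil8H^2\Gamma^2\delta^{-2}\ln(8N_0)\big\rceil.$$
By Hoeffding's inequality, $|\hat J-\mathbb E\hat J|\le\delta/4$ throughout the net with probability at least $3/4$. By Markov's inequality, the tests have total size at most $4Nc_0^n\Gamma^{n-2}|\mathcal A|^2$ with probability at least $3/4$. Fix an outcome with both properties.

By (2) and Lemma 10, $\hat J-J$ is $4DH\Gamma$-Lipschitz. Hence $|\hat J-J|\le3\delta/4$ on $\Theta^+$.

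Now round the model's features to a fixed $\zeta$-net of the unit ball, where $\zeta=\delta/(8(R+1)DH\Gamma)$. On $\Theta^+$, each log action probability changes by at most $2\zeta(R+1)$. The first inequality of Lemma 12 shows that each $F_i$ changes by at most $2\zeta(R+1)D$. The rounded model thus satisfies $|\hat J-J|\le\delta$ on $\Theta^+$, and (2) still holds.

*Accuracy of the gradient.* Put $\Delta=\hat J-J$. On $\Theta^+$ we have $\hat J\le2H$, so (2) and Lemma 10 give
$$\|\nabla^2\Delta\|_2\le26H^3\Lambda^2+5H^3\le\beta.$$
Let $h=\varepsilon/\beta\le1/(4H)$. For $\theta\in\Theta$ and a unit vector $v$, Taylor's theorem yields
$$|v^\top\nabla\Delta(\theta)|\le\frac{|\Delta(\theta+hv)-\Delta(\theta-hv)|}{2h}+\frac{\beta h}2\le\frac\delta h+\frac{\beta h}2=\varepsilon.$$

*Counting.* The model has at most
$$S=4Nc_0^n\Gamma^{n-2}|\mathcal A|^2+H\Gamma+1$$
states. Since $\Gamma^n\le C^n(3/p_0)^n=C^nH^{O(1)}$, this is the stated bound.

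To specify the model, list its $N\le S$ starting states and, for each state-action pair, a successor, a reward bit and one of at most $(3/\zeta)^d$ feature vectors. This takes $O\big(S|\mathcal A|(\log S+d\log(3/\zeta))\big)$ bits. ∎

The theorem assumes no realizability of the dynamics, the critic or the optimal policy. A maximizer of $J_{\hat M}$ over $\Theta$ is $2\varepsilon$-optimal within the policy class. A policy whose model gradient has norm at most $\varepsilon$ has a true gradient of norm at most $2\varepsilon$. For each fixed $C$, the model has polynomial size.

In Theorem 3, the quantities $|\mathcal A|$, $d$ and $R$ are polynomial in $C$ and $H$. The two theorems therefore give the following.

**Corollary 7.** *The best capacity bound valid for all environments with local coverability at most $C$ is $C^{\log_2H}$, up to a factor $\operatorname{poly}(C,H,|\mathcal A|,d,1/\varepsilon,\log(R+2))$.*

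### 4.3 Capacity under Concentrability

Analyses of PG methods, including that of Abachi et al., usually control the state distribution only from $\rho$. We next show that such control permits exponential capacity. We also consider the $L_2$ form of concentrability (Farahmand et al., 2010), and show that it permits superpolynomial capacity even when it holds for *all* policies. Let $\rho_t^\pi$ be the distribution of $X_t$ under $\pi$.

**Theorem 8.** *Let $\Theta$ be the ball of radius $\sqrt H\ln(40H)$. In each case below, there are a family $\mathcal E$ with two actions and $d<H$, and distributions $\nu_t$, with the stated properties.*

*(a) For every $H$, we have $\rho_t^{\pi_\theta}\le2\nu_t$ for all $t$ and $\theta$, and*
$$\mathrm{Cap}_{1/10}(\mathcal E)\ge2^{H/2-1}.$$

*(b) For $H\ge2^{12}$ and $2\le C\le2^{\sqrt H}$, we have $\sum_x\rho_t^\pi(x)^2/\nu_t(x)\le C$ for all $t$ and all policies, including history-dependent ones, and*
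$$\mathrm{Cap}_{1/10}(\mathcal E)\ge\tfrac12\,C^{(\ln H)/8}.$$

*Proof.* Use tables with $w=2$. Fix $m\ge1$, a parameter $\lambda\in(0,1]$, and a table $f$ of level $m$. The state consists of the time and one table $g$. A *pass* begins with the level-zero table $g=0$ and has three phases.

1. For $j=1,\dots,m$, action $i$ replaces $g$ by a table $g'$ of level $j$ with $g'(\cdot,i)=g$. The other half of $g'$ is drawn uniformly. At step $m$, the table $f$ is also added.
2. For $j=m,\dots,1$, action $i$ replaces $g$ by $g(\cdot,i)$.
3. In one final step, action $1$ earns the bit $g$ and action $2$ earns zero.

After each of the first $2m$ steps, every entry is flipped independently with probability $(1-\lambda)/2$. The environment runs $T=\lfloor H/(2m+1)\rfloor$ passes and then enters an absorbing state.

Action $i$ has feature $e_{j,i}$ in both steps indexed by $j$. In the final step, the features of actions $1$ and $2$ are $e_0$ and $0$. Thus $d=2m+1$. Let $\nu_t$ be uniform on the states at time $t$.

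*Capacity.* Given a fixed action sequence, the entries of $g$ are independent, and all but at most one are uniform. If the two phases spell different addresses, the final bit is uniform. If both spell $k$, it equals $f(k)$ with probability $(1+\lambda^{2m})/2$.

Under $\theta^k=\ln(40m)\sum_je_{j,k_j}$, both phases spell $k$ with probability at least $19/20$. If $f(k)\ne f'(k)$, the two $e_0$-derivatives at $\theta^k$ therefore differ by at least
$$\frac T4\Big(\frac{19}{20}-\frac1{20}\Big)\lambda^{2m}=0.225\,T\lambda^{2m}.$$
Consequently, $\mathrm{Cap}_{1/10}\ge2^m$ whenever $T\lambda^{2m}\ge1$.

*Part (a).* Take $\lambda=1$ and $m=H/2-1$. Each fixed action sequence gives a state distribution bounded by $2\nu_t$, and every $\pi_\theta$ is a mixture of such sequences.

*Part (b).* Put
$$\sigma=\log_2C,\qquad\lambda^2=\frac\sigma{\sigma+2},\qquad m=\Big\lfloor\frac\sigma8\ln H\Big\rfloor\ge1.$$
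Then $\lambda^{2m}\ge e^{-2m/\sigma}\ge H^{-1/4}$. Also $2(2m+1)\le\frac12\sqrt H\ln H+2\le H^{3/4}$, so $T\ge H^{1/4}$. The capacity bound follows.

Now fix any policy. Let $q_t$ be the density of $\rho_t^\pi$ with respect to $\nu_t$, and take all norms under the uniform distribution. At the start of a pass, $\|q_t\|_2^2=2\le C$.

At any of the first $2m$ steps, split $q_t=q^{(1)}+q^{(2)}$ according to the action chosen. Before the noise is applied, each action maps the uniform distribution to the uniform distribution. By Jensen's inequality, it does not increase the $L_2$ norm of a density. The density $u$ before noise thus satisfies
$$\|u\|_2\le\|q^{(1)}\|_2+\|q^{(2)}\|_2\le\sqrt2\,\|q_t\|_2.$$
Bonami's inequality (Appendix A.1), Hölder's inequality and $\|u\|_1=1$ give
$$\|q_{t+1}\|_2^2\le\|u\|_{1+\lambda^2}^2\le\big(\|u\|_2^2\big)^{2\lambda^2/(1+\lambda^2)}\le\big(2\|q_t\|_2^2\big)^{\sigma/(\sigma+1)}.$$
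By induction, $\|q_t\|_2^2\le2^\sigma=C$ at all times. ∎

Part (a) explains why Definition 2 refers to every starting state. Individual states can carry almost no information about the policy while the relations between them carry an entire address.

### 4.4 How Often a Model Expires

Abachi et al. ask how long a model stays valid as the policy changes. The capacity gives an answer that does not require small policy updates.

A planner proposes $\theta_1,\theta_2,\ldots\in\Theta$, possibly adaptively. In round $t$, a predictor announces $\hat g_t$. It then receives an estimate $g_t$ with $\|g_t-\nabla J_M(\theta_t)\|_2\le\varepsilon$. Call the round an *expiry* if $\|\hat g_t-g_t\|_2>6\varepsilon$.

**Proposition 9.** *For every family $\mathcal E$ of finite capacity, there is a predictor that is refitted only at expiries and has at most $\mathrm{Cap}_\varepsilon(\mathcal E)$ of them. For the family of Theorem 3 and $\varepsilon=1/100$, every deterministic predictor can be forced to have $C^{\log_2H}/H$ expiries.*

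*Proof.* We adapt the halving algorithm (Littlestone, 1988). Maintain a set $V$ of models, initially a class attaining the capacity. Predict a member's gradient that lies within $4\varepsilon$ of the gradients of more than half of $V$, if there is one. Otherwise predict arbitrarily. At an expiry, delete all members whose gradient is more than $2\varepsilon$ from $g_t$.

An $\varepsilon$-accurate model is never deleted. Suppose that more than half of $V$ survives an expiry. The survivors' gradients are pairwise within $4\varepsilon$, so a prediction of the required kind existed. Two majorities intersect, so the prediction was within $4\varepsilon$ of a survivor's gradient and within $6\varepsilon$ of $g_t$. This is a contradiction. Each expiry therefore at least halves $V$.

For the lower bound, present each $\theta^k$ once. Choose $f(k)$ so that $g_t=f(k)e_0/4$ is at least $1/8$ from the prediction. By Lemma 2, all these estimates are valid for the resulting $M_f$. ∎

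Thus the worst-case number of refits, over an arbitrarily long run, is also $C^{\log_2H}$ up to polynomial factors.

## 5 Discussion and Future Work

The size of a policy-aware model can be bounded in terms of the agent's influence, with no dependence on the size of the environment. In the worst case, the price is a factor of $\Theta(C)$ for each doubling of the horizon.

These results concern approximation. The construction in Theorem 6 uses the true kernel, its polynomial exponent is large, and the resulting model may have a longer horizon than the environment. It does not provide a sample-efficient learning algorithm. Indeed, Krishnamurthy et al. (2025) prove exponential sample lower bounds for deterministic proper policy learning at coverability two.

Two questions remain. We have no upper bound matching Theorem 8(b). We also do not know whether polynomial capacity suffices when sup-norm coverability holds for all policies, including those outside the class.

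## Appendix A Theoretical Background and Proofs

### A.1 Background Results

Besides the inequalities of Hoeffding, Markov, Chebyshev and Hölder, we use two standard facts.

A subset of a radius-$R$ ball in $\mathbb R^d$ has an $\eta$-net, contained in the subset, with at most $(1+2R/\eta)^d$ points.

Let $u$ be a real function on a finite Boolean cube. Let $T_\lambda u$ be its expectation after each coordinate is flipped independently with probability $(1-\lambda)/2$. For $0\le\lambda\le1$, Bonami's inequality states that $\|T_\lambda u\|_2\le\|u\|_{1+\lambda^2}$ under the uniform distribution (Bonami, 1970).

### A.2 Auxiliary Results

**Lemma 10 (Exponential Policy).** *For every $\theta$, we have $\|\nabla\log\pi_\theta(a|x)\|_2\le2$ and $\|\nabla^2\pi_\theta(a|x)\|_2\le5\pi_\theta(a|x)$. Moreover, $\|\nabla J_M\|_2\le2H^2$ and $\|\nabla^2J_M\|_2\le5H^3$.*

*Proof.* The gradient of $\log\pi_\theta$ is a feature minus its mean. Its Hessian is minus the feature covariance, which has norm at most $1$. For any positive function $p$,
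$$\nabla^2p=p\,\big(\nabla\log p\,\nabla\log p^\top+\nabla^2\log p\big).$$
Apply this first to $\pi_\theta$, and then to the probability $p$ of a trajectory. In the latter case, $\|\nabla p\|_2\le2Hp$ and $\|\nabla^2p\|_2\le(4H^2+H)p$. Sum over trajectories, whose returns are at most $H$. ∎

The next lemma is a form of Bernoulli factory for a linear function (Keane and O'Brien, 1994; Nacu and Peres, 2005). We need a version that is monotone and draws its sample size in advance.

**Lemma 11 (Unbiased Threshold).** *There exist $p_0$ and $(\kappa,K)$ satisfying (1).*

*Proof.* Let $Y(\cdot)$ be a Poisson process of rate $u\in(0,1]$. For $j\ge0$, put $t_j=8^j$ and $b_j=8^j+4^j$. Let $j^*$ be the first $j$ with $Y(t_j)\le b_j$. Chebyshev's inequality gives $\Pr(Y(t_j)>b_j)\le2^{-j}$, so $j^*$ is almost surely finite.

Given $Y(t_j)=s$, the arrivals before $t_j$ are independent and uniform. Hence
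$$h_j(s)=\Pr\big(j^*=j\mid Y(t_j)=s\big)$$
does not depend on $u$. It vanishes for $s>b_j$. For $j\ge1$ and $s\le b_j$, we have $b_{j-1}-s/8\ge4^j/8$ and $s\le2\cdot8^j$. Hoeffding's inequality gives
$$h_j(s)\le\Pr\big(\mathrm{Binomial}(s,1/8)>b_{j-1}\big)\le\exp(-2^j/64).\tag{3}$$

Since $j^*$ is finite,
$$1=\sum_{j,s}h_j(s)\Pr\big(\mathrm{Poisson}(t_ju)=s\big).$$
Integrate in $u$, using $\frac{d}{du}\Pr(\mathrm{Poisson}(tu)\ge s+1)=t\Pr(\mathrm{Poisson}(tu)=s)$. For $0\le u\le1$, this yields
$$u=\sum_{j,s}\frac{h_j(s)}{t_j}\Pr\big(\mathrm{Poisson}(t_ju)\ge s+1\big).\tag{4}$$

The sum $Z=\sum_{j,s}h_j(s)/t_j$ is finite by (3), and is at least $1$ by (4). Set $p_0=1/Z$, and let $(\kappa,K)=(Zt_j,s+1)$ with probability $h_j(s)/(Zt_j)$. Substituting $u=Zp$ in (4) proves the identity in (1). By (3), all moments of $(\kappa,K)$ are finite. Finally, $\kappa,K\ge1$, so $c_0\ge1$. ∎

**Lemma 12 (Smoothness of a Test).** *Let $\psi$ be a monotone Boolean function on subsets of a finite set. Suppose that every minimal set with $\psi=1$ has at most $D$ elements, where $D\ge1$. Let $S$ contain each element $e$ independently with probability $p_e$, and put $F=\mathbb E\psi(S)$. Then*
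$$\sum_ep_e\Big|\frac{\partial F}{\partial p_e}\Big|\le DF,\qquad\sum_{e\ne e'}p_ep_{e'}\Big|\frac{\partial^2F}{\partial p_e\partial p_{e'}}\Big|\le2D^2F.$$
*If $p_e=\pi_\theta(a_e|x_e)$ for each $e$, then $\|\nabla_\theta F\|_2\le2DF$ and $\|\nabla_\theta^2F\|_2\le13D^2F$.*

*Proof.* For each $S$ with $\psi(S)=1$, fix a minimal subset $\omega(S)$ on which $\psi=1$. The first sum is the expected number of elements of $S$ whose removal changes $\psi$. Such elements exist only if $\psi(S)=1$, and they all belong to $\omega(S)$.

The second sum is at most the expected number of ordered pairs of distinct $e,e'\in S$ for which
$$\psi(S)-\psi(S\setminus\{e\})-\psi(S\setminus\{e'\})+\psi(S\setminus\{e,e'\})$$
is nonzero, since this expression lies in $\{-1,0,1\}$. It is nonzero only if $\psi(S)=1$, $\psi(S\setminus\{e,e'\})=0$, and the two middle values of $\psi$ agree.

One of the two elements, say $e$, must then belong to $\omega(S)$. If the middle values are $0$, then $e'\in\omega(S)$. If they are $1$, then $e'\in\omega(S\setminus\{e\})$. There are therefore at most $2D^2$ ordered pairs.

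Since $F$ is multilinear in the $p_e$, the chain rule and Lemma 10 give $\|\nabla_\theta F\|_2\le2DF$ and $\|\nabla_\theta^2F\|_2\le(5D+8D^2)F\le13D^2F$. ∎
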